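# A Short Proof that Distinguishable Probabilistic Deterministic Automata are PAC-learnable in Variation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Palmer and Goldberg showed that probabilistic deterministic finite automata (PDFAs) with distinguishable states can be PAC-learned in variation distance, from a number of strings that does not depend on their length. We give a shorter proof, with a smaller sample. The main step is to measure the KL-divergence from the hypothesis to the target, reversing the usual order. For relative-frequency estimates, this divergence is exactly a sum over states in which each state is weighted by the number of times it was observed. That weight cancels the estimation error at the state, so the length of the strings drops out.

*Key words:* Probabilistic automata, PAC-learning, variation distance

## 1 Introduction

A PDFA generates a string by a random walk on a finite graph. At each state it draws a letter, the letter determines the next state, and the walk stops at a final state. The learning problem is to approximate the resulting distribution from independent examples.

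Kearns et al. [12] showed that the unrestricted problem is at least as hard as learning noisy parities. The positive results that concern us assume that the states are *distinguishable*. Ron et al. [16] treated acyclic automata. Clark and Thollard [6] treated general ones under the KL-divergence, given a bound on the expected length of strings. Palmer and Goldberg [15] then proved that no such bound is needed under the variation distance. Later work considers other notions of distinguishability [9], statistical queries and lower bounds [1], and data streams [2]. We know of no later proof of the length-independent theorem, so [15] is our point of comparison.

The difficulty is that a string may use a transition arbitrarily often, magnifying any error in its estimated probability. The proof in [15] identifies strings that use a transition unusually often and defines an empirical quantile of that usage. It estimates each transition to a relative precision depending on this quantile, rescales the estimates, and expands the log-likelihood ratio of a fresh string to second order. Quantiles and multiplicative approximation of path probabilities also underlie the horizon-free bounds of Li et al. [13] in reinforcement learning. Bensimon et al. [3] obtain mixing-free bounds for Markov chains, but for a per-step loss.

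In this paper we replace those steps by an identity (Proposition 6) and a variance calculation (Proposition 7). Suppose the hypothesis is fitted by relative frequencies to $m$ strings, which visit state $q$ a total of $N_q$ times. Then the hypothesis itself visits $q$ exactly $N_q/m$ times on average, while its divergence per visit is of order $|\Sigma|/N_q$, where $\Sigma$ is the alphabet. Each state therefore contributes about $|\Sigma|/m$, however heavily or rarely it is used.

The two ingredients of the identity are known. The decomposition of the divergence over states is due to Carrasco [4], and is used in the opposite direction in [6]. The fact that relative-frequency estimates reproduce the observed counts in expectation appears, for grammars, in Chi [5] and in Corazza and Satta [7]. We prove both below. Our contribution is to use them together to remove the length from the analysis.

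We keep the two stages of [6,15]. Algorithm 1 builds a graph by state merging, and its analysis uses the union bound over subgraphs from [15]. Algorithm 2 assigns the probabilities. Apart from the sample sizes, we simplify the algorithms of [15] in two ways. A transition that has not been identified leads to the final state, and probabilities are estimated by plain frequencies instead of rescaled reciprocals of waiting times. The result, Theorem 9, has the assumptions and guarantee of Theorem 16 of [15].

## 2 Terms and Definitions

**Definition 1** *A PDFA $A$ consists of a finite set $Q$ of states, a finite alphabet $\Sigma$, an initial state $q_0\in Q$, a final state $q_f\notin Q$, a function $\tau:Q\times\Sigma\to Q\cup\{q_f\}$, and a distribution $\gamma_q$ on $\Sigma$ for each $q\in Q$. At state $q$ it emits $\sigma\sim\gamma_q$ and moves to $\tau(q,\sigma)$. It halts at $q_f$, which must be reachable with positive probability from every state.*

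A pair $(q,\sigma)$ is a *transition*. Taking $\tau$ to be total loses nothing, since transitions of probability zero can be sent to $q_f$. As $Q$ is finite, $A$ halts with probability 1 from every state. Write $D_q$ for the distribution of its output when started at $q$, and put $D_A=D_{q_0}$.

For distributions $D,D'$ on a countable set, let

$$L_1(D,D')=\sum_s|D(s)-D'(s)|,\qquad L_\infty(D,D')=\max_s|D(s)-D'(s)|,$$

$$\mathrm{KL}(D\|D')=\sum_s D(s)\ln\frac{D(s)}{D'(s)}.$$

The variation distance is $L_1$. We call $A$ *$\mu$-distinguishable* if $L_\infty(D_q,D_{q'})\ge\mu$ for all distinct $q,q'\in Q$. The empirical distribution of a multiset $S$ is written $\hat S$.

The learner knows $\Sigma$, a bound $n\ge|Q|$, and $\mu,\epsilon,\delta\in(0,1]$. Throughout, $d=n|\Sigma|$. In running times, drawing a string, tracing it through a graph, or comparing two strings counts as one step. The length-independent time bound of [15] needs the same convention. Counted letter by letter, each such step takes time linear in the lengths involved.

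Besides Markov's inequality, the proof uses four textbook facts.

- **Divergence bounds.** If $D$ is supported within the support of $D'$, then
$$\tfrac12L_1(D,D')^2\le \mathrm{KL}(D\|D')\le\sum_{s:D'(s)>0}\frac{(D(s)-D'(s))^2}{D'(s)}.\tag{1}$$
The first is Pinsker's inequality [8], and the second follows from $\ln x\le x-1$.
- **Chernoff's bound** (see [14]). A binomial variable with mean $a$ is below $a/2$ with probability at most $\exp(-a/8)$.
- **McDiarmid's inequality** [14]. Suppose a function of $j$ independent variables changes by at most $1/j$ when any one of them is changed. Then it exceeds its mean by $x>0$ or more with probability at most $\exp(-2jx^2)$.
- **Wald's second identity.** Let $Y_1,Y_2,\ldots$ be i.i.d., let $T$ be a stopping time for them with finite mean, and let $f(Y_i)$ have mean zero and finite variance $v$. Then $\mathbf E\big[(\sum_{i\le T}f(Y_i))^2\big]=v\,\mathbf E[T]$. This holds because the terms $f(Y_i)\mathbf 1[T\ge i]$ are orthogonal.

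## 3 Constructing the Graph

The algorithm maintains a graph $G$ in which every transition is defined. It starts with one node, all of whose transitions lead to $q_f$, and redirects one transition at a time. We will show that $G$ remains the graph of an automaton of the following kind.

**Definition 2** *Let $q_0\in V\subseteq Q$, and let $E$ be a set of transitions of $A$ with both ends in $V$. The corresponding truncation of $A$ has states $V$ and the same distributions $\gamma_q$. Transitions in $E$ keep their destinations, and all others lead to $q_f$.*

A truncation behaves like $A$ up to its first transition outside $E$, and then halts. In particular it is a PDFA.

**Definition 3** *To trace a string through $G$, follow its letters from $q_0$ until $q_f$ is reached or the string ends. The part read is the head of the string, and the rest is its remainder. The multiset $S_e$ consists of the nonempty remainders of those strings in a sample $S$ that reach $q_f$ by transition $e$.*

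If $G$ is the graph of a truncation $B$, then the head of a string drawn from $D_A$ has distribution $D_B$. A nonempty remainder shows that $G$ stopped too early. Transitions with nonempty $S_e$ thus play the part of the candidate nodes of [6,15]. The algorithm is given in Figure 1.

> **Algorithm 1**
>
> 1. Set $\lambda=\ln(6d2^d/\delta)$, $\;m_0=\lceil32\lambda/\mu^2\rceil$ and $m_1=\lceil8dm_0/\epsilon\rceil$.
> 2. Draw a sample $S$ of $m_1$ strings from $D_A$.
> 3. Let $G$ have one node $q_0$, with all transitions leading to $q_f$. Store $S_{q_0}=S$.
> 4. Repeat $d$ times: trace $S$ through $G$, and choose $e$ with $|S_e|$ largest. If $|S_e|\ge m_0$, then:
>    - look for a node $v$ with $L_\infty(\hat S_e,\hat S_v)<\mu/2$;
>    - if there is none, create a node $v$ with all transitions leading to $q_f$, and store $S_v=S_e$;
>    - redirect $e$ to $v$.
> 5. Return $G$.

Fig. 1. Building the graph

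## 4 Analysis of the Graph Construction

We first check that $m_0$ observations suffice to recognise a state. The argument is standard; see, for example, [11].

**Proposition 4** *Let $R$ consist of $j\ge m_0$ independent draws from a distribution $D$ on $\Sigma^*$. Then $\Pr(L_\infty(\hat R,D)\ge\mu/4)\le\exp(-\lambda)$.*

**Proof:** We have $\mathbf E[L_\infty(\hat R,D)^2]\le\sum_s\mathrm{Var}(\hat R(s))\le1/j$. Since $\lambda>2$, we have $j\ge64/\mu^2$, so the mean distance is at most $\mu/8$. Changing one draw changes the distance by at most $1/j$. McDiarmid's inequality with $x=\mu/8$ gives the bound $\exp(-j\mu^2/32)\le\exp(-\lambda)$. $\square$

**Theorem 5** *Let $A$ be $\mu$-distinguishable. With probability at least $1-\delta/2$, Algorithm 1 returns, up to the names of its nodes, the graph of a truncation $B$ with $L_1(D_A,D_B)<\epsilon/2$.*

**Proof:** Fix $E\subseteq Q\times\Sigma$ and a transition $e\notin E$ with $\tau(e)\ne q_f$. A string *leaves $E$ by $e$* if $e$ is the first transition outside $E$ on its path in $A$. Let $p(E,e)$ be the probability of this event. For the members of $S$ that leave $E$ by $e$, collect the suffixes following the first use of $e$ in a multiset $S(E,e)$.

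Given which members of $S$ contribute, these suffixes are independent draws from $D_{\tau(e)}$. Each of the following statements therefore fails with probability at most $\exp(-\lambda)$.

- (a) $L_\infty(\hat S,D_{q_0})<\mu/4$.
- (b) If $|S(E,e)|\ge m_0$, then $L_\infty(\hat S(E,e),D_{\tau(e)})<\mu/4$.
- (c) If $p(E,e)\ge\epsilon/(4d)$, then $|S(E,e)|\ge m_0$.

For (a) and (b) this is Proposition 4. For (c) it is Chernoff's bound, as the mean is at least $2m_0\ge8\lambda$. There are at most $d2^d$ pairs $(E,e)$. Hence all the statements hold together, except with probability at most $3d2^d\exp(-\lambda)=\delta/2$. Assume that they do.

We show by induction that $G$ is the graph of a truncation $(V,E)$, and that $L_\infty(\hat S_v,D_v)<\mu/4$ for each $v\in V$. Initially this follows from (a). While it holds, the nonempty multisets $S_e$ are exactly the nonempty multisets $S(E,e)$. Suppose that $e$ is chosen and $|S_e|\ge m_0$. By (b), distinguishability and the triangle inequality, $L_\infty(\hat S_e,\hat S_v)$ is below $\mu/2$ if $v=\tau(e)$ and above $\mu/2$ otherwise. So $e$ is redirected to $\tau(e)$, which is created if absent. By (b), any newly stored multiset has the required accuracy. This completes the induction.

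For the final $E$, every $S(E,e)$ has fewer than $m_0$ elements. Indeed, if some round changed nothing, this was true then and remained true. Otherwise $|E|=d$, and there is no $e\notin E$.

By (c), a random string from $D_A$ differs from its head with probability $\sum_e p(E,e)<\epsilon/4$. The $L_1$ distance between the distributions of two random variables is at most twice the probability that they differ. Since the head has distribution $D_B$, the theorem follows. $\square$

## 5 Estimating the Transition Probabilities

We now fix a truncation $B$ with graph $G$. The heads of fresh strings from $D_A$ are independent draws from $D_B$, so it remains to learn a PDFA whose graph is known. Figure 2 does this by counting.

> **Algorithm 2**
>
> 1. Draw $m=\lceil128\,n^3|\Sigma|/(\delta\epsilon)^2\rceil$ fresh strings from $D_A$, and trace them through $G$.
> 2. Let $N_{q,\sigma}$ be the total number of uses of $(q,\sigma)$ by their heads, and let $N_q=\sum_\sigma N_{q,\sigma}$.
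> 3. Send unused transitions to $q_f$, and delete the nodes with $N_q=0$.
> 4. Return the automaton $H$ with this graph and with probabilities $\hat\gamma_q(\sigma)=N_{q,\sigma}/N_q$.

Fig. 2. Estimating the probabilities

**Notation.** Put $Z_q=N_q\,\mathrm{KL}(\hat\gamma_q\|\gamma_q)$, with $Z_q=0$ if $N_q=0$.

The following identity holds for every sample that can occur.

**Proposition 6** *$H$ is a PDFA, and*
$$\mathrm{KL}(D_H\|D_B)=\frac1m\sum_qZ_q.$$

**Proof:** Each state of $H$ lies on the path of some head. That path ends at $q_f$, and all its transitions have positive probability in $H$. So $H$ is a PDFA, and the matrix $P$ of its one-step probabilities between non-final states satisfies $P^t\to0$.

Let $x$ be the row vector with entries $x_q=N_q/m$, and let $u$ be the indicator vector of $q_0$. Every visit to a state in the sample either starts a string or follows a transition into that state. Since $N_{q,\sigma}/m=x_q\hat\gamma_q(\sigma)$, this says that $x=u+xP$. Iterating gives
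$$x=\sum_{t\ge0}uP^t.$$
Thus $x_q$ is the expected number of visits to $q$ in a run of $H$, and the expected number of uses of $(q,\sigma)$ is $N_{q,\sigma}/m$.

Let $n_{q,\sigma}(s)$ count the uses of $(q,\sigma)$ by a string $s$. If $D_H(s)>0$, then $s$ follows the same path in $H$ and $B$, and
$$\ln\frac{D_H(s)}{D_B(s)}=\sum_{(q,\sigma):\,N_{q,\sigma}>0}n_{q,\sigma}(s)\ln\frac{\hat\gamma_q(\sigma)}{\gamma_q(\sigma)}.$$
Taking the expectation over $s\sim D_H$ replaces $n_{q,\sigma}(s)$ by $N_q\hat\gamma_q(\sigma)/m$, which gives the identity. $\square$

If $N_q$ were fixed in advance, (1) would give $\mathbf E[Z_q]\le|\Sigma|$ at once. In fact $N_q$ depends on the letters drawn at $q$, so we treat it as a stopping time.

**Proposition 7** *For every state $q$ of $B$ and every $c\in(0,1)$, we have $\Pr(Z_q>|\Sigma|/c^2)\le2c$.*

**Proof:** Condition on the number $K$ of heads that visit $q$. If $K=0$ then $Z_q=0$, so assume $K\ge1$.

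An *excursion* is a run of $B$ from $q$ until it first returns to $q$ or reaches $q_f$. In the latter case, which has some probability $r>0$, call it *final*. The first letter of an excursion has distribution $\gamma_q$.

From their first visits to $q$ onwards, the $K$ heads are independent runs from $q$. Cut them at each return to $q$ and list the pieces in order. By the Markov property, this list is distributed as an infinite i.i.d. sequence of excursions, stopped at the $K$-th final one. Its length $N_q$ is therefore a stopping time with mean $M=K/r$.

If $N_q\le cM$, then at least $K$ of the first $\lfloor cM\rfloor$ excursions are final. The expected number of final ones among them is at most $cK$, so Markov's inequality gives
$$\Pr(N_q\le cM)\le c.\tag{2}$$

Next, let
$$W=\sum_{\sigma:\,\gamma_q(\sigma)>0}\frac{(N_{q,\sigma}-N_q\gamma_q(\sigma))^2}{\gamma_q(\sigma)}.$$
Apply Wald's identity to $f(Y)=\mathbf 1[Y\text{ begins with }\sigma]-\gamma_q(\sigma)$, whose variance is at most $\gamma_q(\sigma)$. It shows that each term of $W$ has mean at most $M$. By Markov's inequality,
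$$\Pr(W>|\Sigma|M/c)\le c.\tag{3}$$

By (1), $Z_q\le W/N_q$. Outside the events in (2) and (3), this is at most $(|\Sigma|M/c)/(cM)=|\Sigma|/c^2$. $\square$

The length of the strings entered only through $M$, which cancelled in the last line.

**Theorem 8** *If $G$ is the graph of a truncation $B$, then with probability at least $1-\delta/2$, Algorithm 2 returns a PDFA $H$ with $L_1(D_B,D_H)\le\epsilon/2$.*

**Proof:** Take $c=\delta/(4n)$ in Proposition 7. With probability at least $1-\delta/2$, every $Z_q$ is at most $16n^2|\Sigma|/\delta^2$. Then (1) and Proposition 6 give
$$L_1(D_B,D_H)^2\le\frac2m\sum_qZ_q\le\frac{32n^3|\Sigma|}{\delta^2m}\le\frac{\epsilon^2}4.\qquad\square$$

## 6 Discussion and Conclusions

The two stages together give the theorem of Palmer and Goldberg.

**Theorem 9** *Let $A$ be any $\mu$-distinguishable PDFA over $\Sigma$ with at most $n$ states. Algorithms 1 and 2 use*
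$$O\!\left(\frac{n|\Sigma|\,\big(n|\Sigma|+\ln(1/\delta)\big)}{\mu^2\epsilon}+\frac{n^3|\Sigma|}{\delta^2\epsilon^2}\right)$$
*strings, and run in time polynomial in $n$, $|\Sigma|$, $1/\mu$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, they return a PDFA $H$ with at most $n$ states such that $L_1(D_A,D_H)<\epsilon$.*

**Proof:** The second sample is independent of the first, so the guarantee follows from Theorems 5 and 8 and the triangle inequality. The number of strings is $m_1+m$. Each of the $d$ rounds of Algorithm 1 traces $m_1$ strings and computes at most $d$ distances, each with $O(m_1^2)$ string comparisons. Algorithm 2 traces $m$ strings and forms at most $d$ ratios. $\square$

As in [15], each stage draws a single sample, and there is no length bound, final symbol or ground state. Our first sample is of no larger order than theirs. Their second sample has order $n^4|\Sigma|^4(\epsilon\delta)^{-3}$ times a logarithm, against our $n^3|\Sigma|(\epsilon\delta)^{-2}$.

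The divergence $\mathrm{KL}(D_A\|D_H)$ cannot be controlled without a bound on length [6,15]. It weights each state by how often the target visits it, and a sample may badly underestimate that number. Proposition 6 takes its weights from the hypothesis, where they equal the observed counts. Since the variation distance is symmetric, we are free to use this direction.

Palmer and Goldberg also remark that repeating their second stage and taking medians gives a logarithmic dependence on $1/\delta$. The appendix, which is not needed for Theorem 9, shows that a single run of Algorithm 2 already achieves this.

## References

[1] B. Balle, J. Castro and R. Gavaldà. Learning probabilistic automata: a study in state distinguishability. *Theoretical Computer Science* 473, pp. 46–60 (2013).

[2] R. Baumgartner and S. Verwer. PAC learning PDFA from data streams. arXiv:2604.02244 (2026).

[3] E. Bensimon, A. Kontorovich and G. Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428 (2026).

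[4] R.C. Carrasco. Accurate computation of the relative entropy between stochastic regular grammars. *RAIRO Theoretical Informatics and Applications* 31(5), pp. 437–444 (1997).

[5] Z. Chi. Statistical properties of probabilistic context-free grammars. *Computational Linguistics* 25(1), pp. 131–160 (1999).

[6] A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research* 5, pp. 473–497 (2004).

[7] A. Corazza and G. Satta. Cross-entropy and estimation of probabilistic context-free grammars. *Procs. of HLT-NAACL*, pp. 335–342 (2006).

[8] T.M. Cover and J.A. Thomas. *Elements of Information Theory.* Wiley (1991).

[9] O. Guttman, S.V.N. Vishwanathan and R.C. Williamson. Learnability of probabilistic automata via oracles. *Procs. of ALT*, LNAI 3734 (2005).

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, pp. 13–30 (1963).

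[11] D. Hsu, S.M. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences* 78(5), pp. 1460–1480 (2012).

[12] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R.E. Schapire and L. Sellie. On the learnability of discrete distributions. *Procs. of STOC*, pp. 273–282 (1994).

[13] Y. Li, R. Wang and L.F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633 (2021).

[14] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, Cambridge University Press, pp. 148–188 (1989).

[15] N. Palmer and P.W. Goldberg. PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science* 387(1), pp. 18–31 (2007).

[16] D. Ron, Y. Singer and N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences* 56(2), pp. 133–152 (1998).

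## 7 Appendix

An exponential tail bound in place of Proposition 7 reduces the second sample further.

**Theorem 10** *Theorem 8 remains true if Algorithm 2 uses $m=\lceil24\,d\,\epsilon^{-2}\ln(12d/\delta)\rceil$.*

**Proof:** Write $\mathrm{kl}(a,b)$ for the KL-divergence between coins with success probabilities $a$ and $b$, and put $x=\ln(12d/\delta)$. Fix $(q,\sigma)$ and condition on $K\ge1$, as in Proposition 7.

Record two bits for each excursion: whether it is final, and whether it begins with $\sigma$. Let $a$ and $b$ be the probabilities of beginning with $\sigma$ for final and non-final excursions respectively. Let $\hat a$ and $\hat b$ be the corresponding observed frequencies. The divergence between the empirical and true distributions of the second bit is at most that of the pair of bits. The chain rule [8] therefore gives
$$N_q\,\mathrm{kl}(\hat\gamma_q(\sigma),\gamma_q(\sigma))\le N_q\,\mathrm{kl}(K/N_q,r)+K\,\mathrm{kl}(\hat a,a)+(N_q-K)\,\mathrm{kl}(\hat b,b),$$
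where the last term is omitted if $N_q=K$.

By Lemma 11 below, each term on the right exceeds $x$ with probability at most $2\exp(-x)$. For the first term, the number $K$ of successes is fixed. For the other two, condition on which excursions are final. The second bits are then independent tosses of two coins, each tossed a fixed number of times. So with probability at least $1-6d\exp(-x)=1-\delta/2$, the left side is at most $3x$ for every $(q,\sigma)$ with $N_q>0$.

Now sum the inequality $(1-y)\ln\frac{1-y}{1-z}\ge z-y$ over the pairs $(y,z)=(\hat\gamma_q(\sigma),\gamma_q(\sigma))$. The right sides sum to zero, so
$$\mathrm{KL}(\hat\gamma_q\|\gamma_q)\le\sum_\sigma\mathrm{kl}(\hat\gamma_q(\sigma),\gamma_q(\sigma)).$$
Hence $\sum_qZ_q\le3dx$. By (1) and Proposition 6, $L_1(D_B,D_H)^2\le6dx/m\le\epsilon^2/4$. $\square$

**Lemma 11** *A coin with success probability $r$ gives $X$ successes in $T$ tosses. Suppose either that $T\ge1$ is fixed, or that $X\ge1$ is fixed, $r>0$, and tossing stops at the $X$-th success. Then for $x>0$,*
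$$\Pr\big(T\,\mathrm{kl}(X/T,r)>x\big)\le2\exp(-x).$$

**Proof:** The cases $r\in\{0,1\}$ are trivial. Otherwise extend the tosses to an infinite sequence. The Chernoff–Hoeffding bound [10] states that, for $i/j>r$, the first $j$ tosses contain at least $i$ successes with probability at most $\exp(-j\,\mathrm{kl}(i/j,r))$. For $i/j<r$, the same bound holds for at most $i$ successes.

Call a possible value $(i,j)$ of $(X,T)$ *bad* if $j\,\mathrm{kl}(i/j,r)>x$. If there are bad values with ratio above $r$, let $(i,j)$ be the one whose ratio is nearest to $r$. Under either stopping rule, each of them forces at least $i$ successes among the first $j$ tosses. Together they therefore have probability at most $\exp(-x)$.

Likewise, if there are bad values with ratio below $r$, let $(i,j)$ be the one whose ratio is nearest to $r$. Each of them forces at most $i$ successes among the first $j$ tosses, so these too have total probability at most $\exp(-x)$. $\square$
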